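# Terminating SPARQL Queries over Infinite Webs of Linked Data Have No Effective Syntax

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query language for Linked Data should guarantee that its queries can be answered completely by finitely many lookups, and it should not exclude queries for which this is possible. We show that these two goals are incompatible once servers may generate infinitely many documents. Under the context-based semantics of Hartig and Pirrò, no recursively enumerable language whose queries terminate on all such Webs expresses every SPARQL graph pattern that has a terminating evaluation. This holds already for triple patterns combined by AND and two levels of OPT, and recognizing the terminating patterns is $\Pi^1_1$-complete. Two levels are necessary. For filter-free patterns that have one level of OPT or are weakly well-designed, we prove that a terminating evaluation exists exactly if a crawl of fixed depth suffices, and that this is decidable. The latter result allows arbitrary property paths and uses multiset semantics.

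## 1 Introduction

A system that queries Linked Data on the Web does not hold the data it queries. It looks up an IRI, receives a document, and finds further IRIs in that document. Some SPARQL queries cannot be answered completely in this way. For instance, no amount of link following is certain to find everybody who claims to know Tim.

As a step toward a query language for this setting, Hartig and Pirrò [12] defined a context-based semantics for SPARQL with property paths (PPs). They call a graph pattern *Web-safe* if finitely many lookups suffice to compute its result on every finite Web, and they propose a syntactic test for this property.

On a finite Web, a system may retrieve everything that it can reach. Real servers, however, generate documents on request. They describe every natural number [10] or every page of a calendar, and they can lead a client into an endless traversal, by accident or by design [22]. Such servers are modeled by Webs with infinitely many finite documents [1, 10]. We call a pattern *strongly Web-safe* if some algorithm computes its result and terminates on all of these Webs.

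A syntactic test need not accept every safe query to be adequate. It is enough that every safe query can be *rewritten* into an accepted one. Relational databases rest on such a result: domain independence is undecidable [7], yet relational algebra expresses every domain-independent first-order query. We therefore ask: *"Is there a language that guarantees termination and expresses every strongly Web-safe pattern?"* and *"For which patterns does termination have a simple explanation?"* Our contributions are the following.

1. We prove that no such language is recursively enumerable, or even $\Sigma^1_1$, whatever its syntax and evaluation method. The proof needs only triple patterns, AND, and two levels of OPT. It also shows that strong Web-safeness is $\Pi^1_1$-complete (Theorem 1).
2. With the Kleene star, no recursively enumerable language suffices even if its queries need to terminate only on Webs whose documents have bounded size, the bound being unknown (Theorem 2). In contrast, complete languages do exist for finite Webs and for each known bound (Proposition 1).
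3. We introduce *shallow* patterns. They include all filter-free patterns that have one level of OPT or are weakly well-designed, with arbitrary PPs. A shallow pattern is strongly Web-safe if and only if a crawl of some fixed depth always yields its exact result. This is decidable, and the least such depth is computable (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the impossibility results, Section 5 treats shallow patterns, and Section 6 concludes. Three proofs are given in the Appendix.

## 2 Related Work

Abiteboul and Vianu [1] and Mendelzon and Milo [18] studied which queries can be computed by navigating the hypertext Web. Hartig [10] adapted their machine models to Linked Data. Strong Web-safeness is his notion of finite computability, applied to the context-based semantics. His undecidability results concern problems in which a possibly infinite Web is part of the input. In our decision problem the input is the query alone.

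Languages proposed for Linked Data include NautiLOD [8], PP-based SPARQL [12, 13], and LDQL [11]. The last two come with sufficient conditions for Web-safeness over finite Webs. Hartig and Pirrò [12] also ask whether Web-safeness over finite Webs is decidable. We do not address that question. Our subject is whether an adequate language can exist at all when the finiteness assumption is dropped, which to our knowledge has not been settled before.

The closest impossibility result is due to Stolboushkin and Taitslin [21]. They construct an interpreted domain over which the finite relational queries have no effective syntax. The last step of our proof of Theorem 2 uses the same obstacle as theirs, namely that the total computable functions cannot be enumerated. In our setting there are no built-in relations, no equality tests, and no explicit negation, and nothing constrains the data.

Several of our tools have precedents. Negation can be expressed with OPT and filters [3], and Kaminski and Kostylev [16] use a shared variable to record which optional part has matched. Unfolding path queries into disjoint paths goes back at least to work on their containment [6]. Barceló, Figueira, and Romero [4] use distance automata to decide whether a union of conjunctive two-way path queries is equivalent to a nonrecursive one. We use these automata for a different property, which must also account for negation, multiplicities, and the direction of links. To handle multiplicities we duplicate nodes and interpolate, as is common in homomorphism counting [17].

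## 3 Formal Framework

### 3.1 Preliminaries

A *term* is an IRI, a blank node, or a literal. The *nodes* of a set $G$ of triples are its subjects and objects. *PP expressions* are given by

$$e ::= p \;\mid\; !(p_1|\dots|p_n) \;\mid\; {}^\wedge e \;\mid\; e/e \;\mid\; (e|e) \;\mid\; e^*,$$

where $p,p_1,\dots,p_n$ are IRIs. A *walk* follows triples forwards or backwards, and a *directed path* follows them forwards only. The expression $p$ matches a forward step with predicate $p$, and $!(p_1|\dots|p_n)$ matches a forward step with any predicate not listed. The operator ${}^\wedge$ reverses walks, and the other operators are the regular ones. We write $e^G$ for the set of pairs of nodes joined by a walk that matches $e$.

A *PP pattern* is a tuple $\langle\alpha,e,\beta\rangle$ whose endpoints $\alpha,\beta$ are IRIs, literals, or variables. It is a *triple pattern* if $e$ is an IRI. *Graph patterns* are built from PP patterns by AND, UNION, and OPT; as in [12], there are no filters. We write $\mathrm V(P)$ for the variables of $P$. The IRIs and literals that occur as endpoints in $P$ are its *constants*.

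The result $[\![P]\!]_G$ is a multiset of solution mappings, with multiplicities in $\mathbb N\cup\{\infty\}$. We put $\mu(c)=c$ for constants $c$.

- If $e$ is an IRI, a negated set, or a starred expression, then $\langle\alpha,e,\beta\rangle$ returns once each mapping $\mu$ on its variables with $(\mu(\alpha),\mu(\beta))\in e^G$. If $e$ is starred and an endpoint is a constant, then $\mu(\alpha)=\mu(\beta)$ also qualifies, even if this term is not a node.
- An inverse swaps the endpoints, and an alternative is a multiset union. A concatenation is a join on a fresh variable, which is then projected away, keeping duplicates.
- AND is the join and UNION is the multiset union. The result of $P_1\text{ OPT }P_2$ consists of the join together with those solutions of $P_1$ that are compatible with no solution of $P_2$.

The *strongly bound variables* $\mathrm{SBV}(P)$ of a PP pattern are all its variables. AND takes the union of these sets, UNION takes their intersection, and OPT keeps the set of its left operand [12]. Every solution of $P$ binds all of $\mathrm{SBV}(P)$.

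The *OPT-depth* of a PP pattern is 0. For operands of depths $d_1$ and $d_2$, it is $\max(d_1,d_2)$ for AND and UNION, and $\max(d_1,d_2+1)$ for OPT. Thus a chain of optional parts, none inside another, has depth 1.

### 3.2 Data Model

A Web of Linked Data $W$ consists of countably many documents, each a finite set of triples, and a partial map from IRIs to documents. The *context* of an IRI $u$ is the set of triples with subject $u$ in the document of $u$. It is empty if $u$ has no document. Let $G_W$ be the union of all contexts. The context-based result of $P$ over $W$, as defined in [12], is $[\![P]\!]_{G_W}$.

One convention is involved here. For zero-length walks between two variables, [12] uses a set $\mathrm{terms}(W)$ that it does not spell out. We take it to be the set of nodes of $G_W$. This choice plays no role in Theorem 1.

**Definition 1.** A *Web graph* is a set $G$ of triples with IRI subjects such that, for every IRI $u$, the set $G(u)$ of triples with subject $u$ is finite. Its *degree* is $\sup_u|G(u)|$. We write $\mathsf{All}$, $\mathsf{Fin}$, and $\mathsf{Deg}_d$ for the classes of all Web graphs, of the finite ones, and of those of degree at most $d$. We put $\mathsf{Bnd}=\bigcup_d\mathsf{Deg}_d$.

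An *algorithm* is a Turing machine that may look up any IRI $u$ and then receives $G(u)$. Every Web graph arises from a Web whose documents are just the contexts, so access to whole documents would not make more patterns computable.

**Definition 2.** A pattern $P$ is *$\mathcal C$-safe* if some algorithm halts on every $G\in\mathcal C$ and outputs $[\![P]\!]_G$. It is *Web-safe* if it is $\mathsf{Fin}$-safe, and *strongly Web-safe* if it is $\mathsf{All}$-safe.

Two graphs *agree on* a set $U$ of IRIs if every member of $U$ has the same context in both. An algorithm that halts on $G$ after looking up $U$ behaves identically on all graphs that agree with $G$ on $U$.

**Example 1.** The pattern $\langle\mathsf{Tim},\mathsf{knows}^*,?x\rangle$ is Web-safe but not strongly Web-safe, since its result may be infinite. The pattern $\langle\mathsf{Tim},\mathsf{knows}^*,\mathsf{Bob}\rangle$ has at most one solution, but it is not strongly Web-safe either. On an infinite chain that starts at Tim, Bob might always be mentioned in the next document.

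**Definition 3.** A *query language for* $\mathcal C$ is a set $\Lambda$ of algorithms, each of which halts on every graph in $\mathcal C$. It *expresses* $P$ if one of its members outputs $[\![P]\!]_G$ for every finite $G\in\mathcal C$.

We identify algorithms with their codes. Any language with a decidable syntax and a terminating interpreter yields a recursively enumerable set $\Lambda$. The definition does not require a computable translation from patterns into $\Lambda$, and it requires correct answers only on finite graphs. Both choices strengthen the impossibility results.

### 3.3 Crawls

Fix a pattern $P$ and call the IRIs among its constants *seeds*. The *$k$-crawl* $G^k$ consists of the triples of $G$ whose subject can be reached from a seed by a directed path of at most $k$ triples. It is finite and can be retrieved by lookups. Let $G^\infty=\bigcup_kG^k$.

**Definition 4.** A number $k$ is a *hop limit* for $P$ if $[\![P]\!]_G=[\![P]\!]_{G^k}$ for every Web graph $G$.

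We use three elementary facts.

- If $G^k\subseteq G'\subseteq G$, then $(G')^k=G^k$.
- A *renaming* permutes IRIs, blank nodes, and literals among themselves, fixes the constants, and is applied to subjects and objects only. Renamings commute with evaluation and with crawling.
- Replacing all predicates that $P$ does not mention by one such predicate changes no result, commutes with crawling, and does not increase the degree. Hence counterexamples to a hop limit may be taken over a finite set $\Sigma_P$ of predicates.

**Proposition 1.** *(a) $P$ is Web-safe if and only if $[\![P]\!]_G=[\![P]\!]_{G^\infty}$ for all finite $G$. (b) $P$ is $\mathsf{Deg}_d$-safe if and only if there is a $k$ such that $[\![P]\!]_G=[\![P]\!]_{G^k}$ for all $G\in\mathsf{Deg}_d$.*

Part (a) is a genericity argument in the style of [1, 18], and part (b) adds compactness. The proof is in Appendix A. Consequently, the algorithms "retrieve $G^\infty$ and evaluate $P$" form a recursively enumerable language for $\mathsf{Fin}$ that expresses all Web-safe patterns. The algorithms "retrieve $G^k$ and evaluate $P$" do the same for $\mathsf{Deg}_d$ and the $\mathsf{Deg}_d$-safe patterns.

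## 4 Limits of Query Languages over Infinite Webs

Call a pattern *plain* if it is built from triple patterns by AND and OPT and has OPT-depth at most 2. For the arithmetical and analytical hierarchies we refer to [20]. The class $\Sigma^1_1$ contains all recursively enumerable sets and all other arithmetical sets.

**Theorem 1.** *(a) No $\Sigma^1_1$ query language for $\mathsf{All}$ expresses every strongly Web-safe plain pattern. (b) Strong Web-safeness is $\Pi^1_1$-complete, both for all graph patterns and for plain patterns.*

**Theorem 2.** *No recursively enumerable query language for $\mathsf{Bnd}$ expresses every strongly Web-safe pattern of OPT-depth at most 2. This holds already for plain patterns extended by PP patterns of the form $\langle ?y,(p_1|\dots|p_m)^*,?x\rangle$.*

The proofs use a pattern that asks for documents which certify a run of a counter machine. Each such document lists its own history. Because the document is finite, that history must begin with an initial configuration. The pattern also demands forward links between the points at which the run passes a checkpoint. An algorithm can therefore find all certificates by following these links, and a server can keep it busy forever only if some run passes infinitely many checkpoints. The main difficulty is to keep the pattern safe on *every* Web graph, including those that encode nothing sensible.

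### 4.1 Rules as Graph Patterns

In this section we write $p(s,o)$ for $\langle s,p,o\rangle$ and omit the question marks of variables. The symbols $\mathsf r,0,1,2,\dots$ denote distinct IRIs.

An *atom* is a triple pattern or a PP pattern with a starred expression. A *rule* has the form

$$B_0\to B_1\vee\dots\vee B_m,$$

where each $B_i$ is a nonempty conjunction of atoms and $B_0$ contains a distinguished variable $y$. For $m=0$ we write $B_0\to\bot$. The rule *holds for* a term $a$ if every match of $B_0$ with $y=a$ extends to a match of some $B_i$ with $i\ge1$. For a finite set $\mathcal R$ of rules, a term $a$ is *accepted* in $G$ if $\mathsf{mark}(a,1)\in G$ and all rules hold for $a$.

A Web graph is *ready* if it contains $\mathsf{on}(\mathsf r,1)$, $\mathsf{off}(\mathsf r,0)$, and $\mathsf{mark}(\mathsf r,1)$, and no term is both an $\mathsf{on}$-object and an $\mathsf{off}$-object of $\mathsf r$. Readiness depends only on $G(\mathsf r)$.

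**Lemma 1.** *From $\mathcal R$ one can compute a pattern $P_{\mathcal R}$ of OPT-depth at most 2, built by AND and OPT from triple patterns and the atoms of $\mathcal R$, with the following properties.*

1. *If $G$ is ready, then $[\![P_{\mathcal R}]\!]_G$ consists of one copy of each mapping $\{y\mapsto a,\ z\mapsto o\}$ such that $a$ is accepted and $\mathsf{off}(\mathsf r,o)\in G$.*
2. *If $G$ is not ready, then $[\![P_{\mathcal R}]\!]_G$ can be computed from $G(\mathsf r)$.*

*Proof.* Let $z,z'$ be new variables, read conjunction as AND, and let OPT associate to the left. For a rule $\theta$ of the form above, put

$$N_\theta=\bigl(B_0\text{ OPT }(B_1\wedge\mathsf{on}(\mathsf r,z'))\ \cdots\ \text{OPT }(B_m\wedge\mathsf{on}(\mathsf r,z'))\bigr)\wedge\mathsf{off}(\mathsf r,z').$$

Let $\mathit{Start}$ be the conjunction of the three triples required for readiness. Let $\mathit{Fill}$ be the conjunction of $\mathsf{off}(\mathsf r,z)$ and all atoms $\mathsf{on}(\mathsf r,v)$, where $v$ ranges over $y,z,z'$ and all variables of $\mathcal R$. For $\mathcal R=\{\theta_1,\dots,\theta_n\}$, define

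$$\begin{aligned}P_{\mathcal R}=\bigl(&\mathit{Start}\text{ OPT }\mathit{Fill}\text{ OPT }\mathsf{mark}(y,1)\\&\text{OPT }(N_{\theta_1}\wedge\mathsf{on}(\mathsf r,z))\ \cdots\ \text{OPT }(N_{\theta_n}\wedge\mathsf{on}(\mathsf r,z))\bigr)\wedge\mathsf{off}(\mathsf r,z).\end{aligned}$$

Suppose that $G$ is ready. In $N_\theta$, a match of $B_0$ that extends to some $B_i$ acquires an $\mathsf{on}$-object as its value for $z'$, and the last conjunct removes it. Every other match of $B_0$ survives. Hence $N_\theta$ has a solution with $y=a$ exactly if $\theta$ fails for $a$.

Since $\mathit{Fill}$ has no solution and $\mathsf{mark}(y,1)$ has at least one, the first three operands of $P_{\mathcal R}$ produce $\{y\mapsto a\}$ once for each marked $a$. If some rule fails for $a$, then the first such rule binds $z$ to $\mathsf{on}$-objects, and the last conjunct removes all resulting mappings. Otherwise the mapping reaches the last conjunct unchanged. This proves property 1.

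Now suppose that $G$ is not ready. If $\mathit{Start}$ fails, the result is empty. Otherwise $\mathit{Fill}$ has solutions, and each of them binds every variable of $P_{\mathcal R}$.

Let $\tau$ be such a solution. For any subpattern $Q$, the solutions of $Q$ that are contained in $\tau$ have total multiplicity at most 1 (cf. [19]). This is clear for atoms and is preserved by AND. For OPT, at most one solution of the left operand is contained in $\tau$. It either stays unextended, or it is joined with at most one solution of the right operand that is contained in $\tau$.

It follows that every later OPT returns $\tau$ exactly once, whether or not its right operand matches. The last conjunct keeps $\tau$. So the result is $[\![\mathit{Fill}]\!]_G$, which depends only on $G(\mathsf r)$. ∎

### 4.2 Runs as Linked Data

A *counter machine* $M$ has finitely many states, counters, and transitions. A transition $\delta$ has a source state and a target state, and it applies one of *keep*, *inc*, *dec*, and *zero* to each counter. Here *dec* requires a positive value, and *zero* requires the value 0 and keeps it. A *run* starts in the initial state $q_0$ with all counters 0. Machines may be nondeterministic.

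We equip $M$ with a set $K$ of *checkpoint states* that contains $q_0$, and with a set $F\subseteq K$ of *final states*. A position of a run is a *checkpoint* if its state is in $K$. A run is *recurring* if it has infinitely many checkpoints.

**Fact 1** (Alur and Henzinger [2], building on [9]). *For $K=\{q_0\}$, it is $\Sigma^1_1$-hard to determine whether a counter machine has a recurring run.*

We use states and transitions as IRIs. A term $b$ *displays* the configuration $(q,n_1,n_2,\dots)$ if $\mathsf{state}(b,q)\in G$ and, for each counter $i$, some directed path from $b$ to $0$ consists of one $\mathsf c_i$-triple followed by $n_i$ $\mathsf{pred}$-triples. A term may display several configurations. We do not need to exclude this.

For a transition $\delta$ from $q$ to $q'$, a pair $(x,x')$ *obeys* $\delta$ if it satisfies the following implications.

| Required for | Implication |
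|---|---|
| every $\delta$ | $\text{true}\to\mathsf{state}(x',q')$ |
| each state $p\ne q$ | $\mathsf{state}(x,p)\to\bot$ |
| *keep* or *zero* on counter $i$ | $\mathsf c_i(x,v)\to\mathsf c_i(x',v)$ |
| *zero* on counter $i$ | $\mathsf c_i(x,v)\wedge\mathsf{pred}(v,w)\to\bot$ |
| *inc* on counter $i$ | $\mathsf c_i(x,v)\to\exists w\,(\mathsf c_i(x',w)\wedge\mathsf{pred}(w,v))$ |
| *dec* on counter $i$ | $\mathsf c_i(x,0)\to\bot$ |
| *dec* on counter $i$ | $\mathsf c_i(x,v)\wedge\mathsf{pred}(v,w)\to\mathsf c_i(x',w)$ |

**Lemma 2.** *If $b$ displays a configuration $\kappa$ and $(b,b')$ obeys $\delta$, then $\delta$ is enabled in $\kappa$ and $b'$ displays the resulting configuration.*

*Proof.* Rows 2, 4, and 6 exclude a wrong state, a failed zero test, and a decrement of zero. Row 1 supplies the new state. Apply rows 3, 5, and 7 to the paths by which $b$ displays $\kappa$. They give paths from $b'$ with the same number of $\mathsf{pred}$-triples, one more, and one fewer, respectively. ∎

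For a conjunction $\Gamma$ that contains $y,x,x'$, let $\mathit{Step}(\delta,\Gamma)$ be the set of rules obtained by putting $\Gamma$ in front of each premise in the table. Put

$$\Gamma_\delta=\mathsf{log}(y,x')\wedge\delta(x',x),\qquad \mathit{Init}(x)=\mathsf{next}(\mathsf r,x)\wedge\mathsf{last}(x,x)\wedge\mathsf{state}(x,q_0)\wedge\bigwedge_i\mathsf c_i(x,0).$$

The set $\mathcal R(M)$ consists of the following rules, where $\delta$ ranges over the transitions of $M$.

- **(R1)** $\mathsf{mark}(y,1)\to\mathsf{log}(y,y)$, and $\mathsf{state}(y,q)\to\bot$ for each state $q\notin F$.
- **(R2)** $\mathsf{log}(y,x)\to\mathsf{log}(x,x)$.
- **(R3)** $\mathsf{log}(y,x')\to\mathit{Init}(x')\vee\bigvee_\delta\bigl(\delta(x',x)\wedge\mathsf{log}(y,x)\bigr)$.
- **(R4)** $\Gamma_\delta\wedge\mathsf{log}(x,v)\to\mathsf{log}(x',v)$.
- **(R5)** $\Gamma_\delta\wedge\mathsf{log}(x,x')\to\bot$.
- **(R6)** $\Gamma_\delta\wedge\mathsf{last}(x,v)\to\mathsf{last}(x',v)$, if the target of $\delta$ is not in $K$.
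- **(R7)** $\Gamma_\delta\wedge\mathsf{last}(x,v)\to\mathsf{next}(v,x')\wedge\mathsf{last}(x',x')$, if the target of $\delta$ is in $K$.
- **(R8)** The rules in $\mathit{Step}(\delta,\Gamma_\delta)$.

Read the premise of any of these rules from left to right, followed by any one disjunct of its conclusion. Each subject is then $y$, $\mathsf r$, or the object of an earlier atom. Hence *finitely many lookups decide whether a given term is accepted*. It remains to find the candidates.

**Definition 5.** A *trace* in $G$ is a run $\delta_1\dots\delta_n$ of $M$ that ends in a checkpoint, together with distinct IRIs $a_0,\dots,a_n$, such that $G$ contains $\mathsf{next}(\mathsf r,a_0)$, the triples $\mathsf{log}(a_j,a_i)$ for all $i\le j$, and the triples $\mathsf{next}(a_i,a_j)$ for all consecutive checkpoints $i<j$.

**Lemma 3.** *Every term accepted by $\mathcal R(M)$ is the last IRI of a trace whose run ends in a final state, and it displays the last configuration of that run.*

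*Proof.* Let $a$ be accepted and put $b_0=a$. By (R1) we have $\mathsf{log}(a,b_0)$. Given $b_j$ with $\mathsf{log}(a,b_j)$, stop if $\mathit{Init}(b_j)$ holds. Otherwise (R3) provides a term $b_{j+1}$ and a transition $\delta$ with $\delta(b_j,b_{j+1})$ and $\mathsf{log}(a,b_{j+1})$.

By (R2) and (R4) we have $\mathsf{log}(b_i,b_j)$ whenever $i\le j$. If $b_i=b_j$ for some $i<j$, then $\mathsf{log}(b_{i+1},b_i)$ holds, contrary to (R5). So the $b_j$ are distinct objects in the finite context $G(a)$, and the construction stops at some $b_n$. Each $b_j$ is a subject and hence an IRI.

Put $a_j=b_{n-j}$, and let $\delta_j$ be the transition chosen for the pair $a_j,a_{j-1}$. We claim that, for each $j$, the sequence $\delta_1\dots\delta_j$ is a run, $a_j$ displays its last configuration, and $\mathsf{last}(a_j,a_i)$ holds for the latest checkpoint $i\le j$. For $j=0$ this follows from $\mathit{Init}(a_0)$. The induction step follows from (R8) with Lemma 2, and from (R6) or (R7).

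Rule (R7) also supplies the $\mathsf{next}$-triples between consecutive checkpoints. By (R1), the last state lies in $F\subseteq K$. ∎

**Lemma 4.** *If $M$ has no recurring run, then some algorithm lists the terms accepted by $\mathcal R(M)$ and halts on every Web graph. In particular, $P_{\mathcal R(M)}$ is strongly Web-safe.*

*Proof.* Arrange the traces in a forest, in which the parent of a trace is its prefix up to the preceding checkpoint. The roots have length 0. They are found among the finitely many $\mathsf{next}$-objects of $\mathsf r$.

Consider a trace that ends in $a$. Any child ends in a $\mathsf{next}$-object $b$ of $a$, and its IRIs are distinct $\mathsf{log}$-objects of $b$. This bounds the length of the child and leaves finitely many choices of IRIs and transitions. Each choice can be tested by finitely many lookups. So the forest is finitely branching, and the children of a trace can be computed.

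An infinite branch would be a recurring run. By König's lemma the forest is finite, so an exhaustive search halts. The algorithm then tests the last IRI of each trace for acceptance. By Lemma 3 it misses nothing. The last claim follows from Lemma 1. ∎

For the converse direction we publish a run on the Web. Let $\rho=\delta_1\delta_2\dots$ be a finite or infinite run, and take fresh IRIs $a_0,a_1,\dots$ for its positions. The graph $G_\rho$ consists of:

- the triples $\mathsf{on}(\mathsf r,1)$, $\mathsf{off}(\mathsf r,0)$, $\mathsf{mark}(\mathsf r,1)$, $\mathsf{next}(\mathsf r,a_0)$, and $\mathsf{pred}(n+1,n)$ for all $n$;
- for each position $j$ with configuration $(q,n_1,n_2,\dots)$, the triples $\mathsf{state}(a_j,q)$ and $\mathsf c_i(a_j,n_i)$;
- the triples $\delta_j(a_j,a_{j-1})$ for $j>0$, and $\mathsf{log}(a_j,a_i)$ for $i\le j$;
- the triples $\mathsf{last}(a_j,a_i)$ for the latest checkpoint $i\le j$, and $\mathsf{next}(a_i,a_j)$ for consecutive checkpoints $i<j$.

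Every context is finite, and $G_\rho$ is ready. Its only marked term is $\mathsf r$, which violates (R1). Inspection of (R1)–(R8) gives the following.

**Fact 2.** *If position $j$ of $\rho$ has a final state, then all rules of $\mathcal R(M)$ hold for $a_j$ in $G_\rho$. This depends only on the contexts of $\mathsf r$, of $a_0,\dots,a_j$, and of $0,\dots,j$.*

### 4.3 Proofs of the Theorems

Call $G$ a *trap* for $P$ if, for every finite set $U$ of IRIs, there are two finite graphs that agree with $G$ on $U$ such that $P$ has a solution in exactly one of them. An algorithm that halts on a trap for $P$ cannot compute $P$ correctly on all finite graphs.

*Proof (Theorem 1).* Let $M$ be a counter machine with $K=F=\{q_0\}$, and let $P_M=P_{\mathcal R(M)}$. This pattern is plain. If $M$ has no recurring run, then $P_M$ is strongly Web-safe by Lemma 4.

Suppose that $M$ has a recurring run $\rho$. We show that $G_\rho$ is a trap for $P_M$. Given $U$, choose a checkpoint $j$ with $a_j\notin U$. Keep only the contexts of the IRIs in $U\cup\{\mathsf r,a_0,\dots,a_j,0,\dots,j\}$. In this finite graph no term is accepted. After adding $\mathsf{mark}(a_j,1)$, the term $a_j$ is accepted by Fact 2. Both graphs are ready and agree with $G_\rho$ on $U$, so by Lemma 1 they are as required.

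(b) We have shown that $P_M$ is strongly Web-safe if and only if $M$ has no recurring run. Fact 1 gives $\Pi^1_1$-hardness.

For membership, code a Web graph by its lookup function. From any pattern $P$ and algorithm $\mathcal A$ we can compute an arithmetical formula with parameter $G$ which says that $\mathcal A$ halts on $G$ with output $[\![P]\!]_G$. The pairs $(P,\mathcal A)$ for which this formula holds on all $G$ therefore form a $\Pi^1_1$ set. The class $\Pi^1_1$ is closed under the existential number quantifier over $\mathcal A$.

(a) Suppose that a $\Sigma^1_1$ language $\Lambda$ for $\mathsf{All}$ expresses all strongly Web-safe plain patterns. Then

$$M\text{ has no recurring run}\iff\text{some }\mathcal A\in\Lambda\text{ outputs }[\![P_M]\!]_G\text{ on every finite }G.$$

The forward implication holds by Lemma 4. The backward implication holds because every member of $\Lambda$ halts on every trap.

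Correctness on all finite graphs is an arithmetical property of $\mathcal A$ and $M$, so the right-hand side is $\Sigma^1_1$. The left-hand side is $\Pi^1_1$-hard and hence not $\Sigma^1_1$. This is a contradiction. ∎

**Example 2.** Let $M$ first raise a counter to an arbitrary value $n$ without passing a checkpoint, and then count down in a final state. It has no recurring run, so $P_{\mathcal R(M)}$ is strongly Web-safe. But in $G_\rho$ the end of the countdown lies more than $n$ links away from the seeds, and marking it changes the result. So the pattern has no hop limit. The data announces how long the traversal will take, and the pattern holds the data to that announcement.

The traps used so far have documents of growing size. The Kleene star lets us avoid this.

*Proof (Theorem 2).* Let $T$ be a deterministic counter machine with initial state $f$ and transitions $\eta_1,\dots,\eta_m$, where $m\ge1$. Call $T$ *total* if it halts from $(f,n,0,\dots,0)$ for every $n$. Totality is $\Pi^0_2$-complete [20].

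Let $M_0$ have the same counters, two new states $q_0$ and $g$, and the state $f$, with $K=\{q_0,f\}$ and $F=\{f\}$. It moves from $q_0$ to $g$, increments the first counter any number of times in $g$, and may then move to $f$, where it stops. It has no recurring run. Let $\mathcal R$ consist of $\mathcal R(M_0)$ and, for each transition $\eta$ of $T$, the rules

$$\mathit{Step}\bigl(\eta,\ \langle y,(\eta_1|\dots|\eta_m)^*,x\rangle\wedge\eta(x,x')\bigr).$$

Put $P_T=P_{\mathcal R}$. Call a triple a *$T$-triple* if its predicate is some $\eta_i$. The new rules say that every $T$-triple reachable from $y$ along $T$-triples obeys its transition.

*Suppose that $T$ is total.* By Lemma 4 we can list the terms accepted by $\mathcal R(M_0)$. From each such term $a$, follow the $T$-triples breadth-first, test whether each obeys its transition, and stop at the first that does not. Each test needs finitely many lookups.

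By Lemma 3, $a$ displays a configuration $(f,n,0,\dots,0)$. Let $T$ halt from it after $s$ steps. By Lemma 2, every directed path of $s+1$ $T$-triples from $a$ contains a triple that fails the test. So the search either finds a failure or runs out of triples. By Lemma 1, $P_T$ is strongly Web-safe.

*Suppose that $T$ diverges on $n$.* Let $\rho$ be the run of $M_0$ that ends in $(f,n,0,\dots,0)$, and let $b_0$ be its last IRI in $G_\rho$. Add $\mathsf{mark}(b_0,1)$. For the successive configurations of $T$, add fresh IRIs $b_1,b_2,\dots$ with their $\mathsf{state}$- and $\mathsf c_i$-triples, and join $b_j$ to $b_{j+1}$ by the appropriate $T$-triple. The resulting graph $G$ has bounded degree.

Given a finite set $U$, choose $j\ge1$ with $b_j\notin U$. Keep only the contexts of the members of $U$, of $\mathsf r$, of the IRIs of $\rho$, of $b_1,\dots,b_j$, and of $0,\dots,n+j+2$. Delete the $T$-triple that leaves $b_j$. In this finite graph $b_0$ is accepted. If we also delete the $\mathsf{state}$-triple of $b_j$, no term is accepted. So $G$ is a trap for $P_T$ in $\mathsf{Bnd}$.

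Now suppose that a recursively enumerable language $\Lambda$ for $\mathsf{Bnd}$ expresses every strongly Web-safe pattern $P_T$. Its members halt on all finite graphs and on the traps just constructed. Hence $T$ is total if and only if some member of $\Lambda$ never halts on a finite graph with an output other than the result of $P_T$. This is a $\Sigma^0_2$ condition, which contradicts the $\Pi^0_2$-completeness of totality. ∎

**Remark 1.** Traps separate empty results from nonempty ones. Both impossibility results therefore remain true if the language only has to tell whether a pattern has a solution.

## 5 Shallow Patterns

We now show that, for a large class of patterns, a hop limit is the only possible reason for termination.

### 5.1 Definition

The patterns of Lemma 1 let an optional part bind a variable that is tested afterwards, and they do so inside another optional part. The following condition rules this out.

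**Definition 6.** Whether a pattern is *transparent* for a set $X$ of variables is defined recursively.

- Every PP pattern is transparent for $X$.
- $R_1\text{ UNION }R_2$ is transparent for $X$ if both operands are.
- $R_1\text{ AND }R_2$ is transparent for $X$ if $R_1$ is transparent for $X\cup\mathrm V(R_2)$ and $R_2$ is transparent for $X\cup\mathrm V(R_1)$.
- $R_1\text{ OPT }R_2$ is transparent for $X$ if $R_1$ is, and $X\cap\mathrm V(R_2)\subseteq\mathrm{SBV}(R_1)$.

A pattern is *shallow* if, in each subpattern $P_1\text{ OPT }P_2$, the operand $P_2$ is transparent for $\mathrm V(P_1)$.

Shallow patterns are closed under AND and UNION. Following [15], a UNION-free pattern is *weakly well-designed* if the following holds for every occurrence of a subpattern $Q_1\text{ OPT }Q_2$. Outside this occurrence, the variables in $\mathrm V(Q_2)\setminus\mathrm V(Q_1)$ appear only in right operands of OPTs whose left operand contains the occurrence. This class includes the well-designed patterns of [19].

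**Proposition 2.** *Patterns of OPT-depth at most 1 and weakly well-designed patterns are shallow.*

*Proof.* OPT-free patterns are transparent for every set, which gives the first claim.

For the second, suppose that a UNION-free pattern has a subpattern $P_1\text{ OPT }P_2$ in which $P_2$ is not transparent for $\mathrm V(P_1)$. Then $P_2$ contains some $Q=(R_1\text{ OPT }R_2)$ with a variable $v\in\mathrm V(Q)\setminus\mathrm{SBV}(Q)$ that also occurs in $P_1$ or in the other operand of an AND above $Q$.

By induction on UNION-free patterns, $v\in\mathrm V(Q)\setminus\mathrm{SBV}(Q)$ implies that $v\in\mathrm V(Q_2)\setminus\mathrm V(Q_1)$ for some subpattern $Q_1\text{ OPT }Q_2$ of $Q$. The outside occurrence of $v$ shows that the pattern is not weakly well-designed. ∎

**Example 3.** The pattern $\langle\mathsf{Bob},\mathsf{knows},?x\rangle\text{ OPT }\langle?x,\mathsf{knows}^*,\mathsf{Tim}\rangle$ has hop limit 0. Each acquaintance of Bob is returned once, whether or not the optional part matches. Replacing $\mathsf{knows}^*$ by $\mathsf{knows}^*/\mathsf{knows}^*$ leaves the set of solutions unchanged. But the multiplicities now count intermediate nodes on arbitrarily long paths, so there is no hop limit.

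### 5.2 Termination and Hop Limits

**Theorem 3.** *For every shallow pattern $P$ one can compute a number $d$ such that the following are equivalent:*

1. *$P$ is strongly Web-safe;*
2. *$P$ is $\mathsf{Deg}_d$-safe;*
3. *$P$ has a hop limit.*

*It is decidable whether these conditions hold. If they do, the least hop limit is computable.*

By Proposition 1(b), the equivalence follows if every counterexample to a hop limit can be turned into one of degree at most $d$. Deleting triples changes multiplicities, and it can create solutions as well as destroy them. We therefore first isolate a small part of the count, then preserve this part in a sparse graph, and finally make it visible in the result again.

A *positive formula* is built by $\wedge$, $\vee$, and $\exists$ from equalities and from formulas $e(\alpha,\beta)$, which mean $(\alpha,\beta)\in e^G$. The arguments are variables, which range over all terms, or constants of $P$. A *homomorphism* from $H$ to $G$ is a map $h$ on terms that fixes the constants and satisfies $\langle h(s),p,h(o)\rangle\in G$ for all $\langle s,p,o\rangle\in H$. Homomorphisms preserve positive formulas.

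A *case* $(X,Z,\varphi)$ consists of disjoint finite sets $X,Z$ of variables and a Boolean combination $\varphi$ of positive formulas with free variables in $X\cup Z$. Given a list of cases, a *derivation* of $\mu$ in $G$ is an entry $(X,Z,\varphi)$ of the list together with an assignment $\sigma$ on $X\cup Z$ that satisfies $\varphi$ in $G$ and has $\sigma|_X=\mu$.

**Lemma 5.** *From a shallow pattern $P$ one can compute a finite list of cases such that, for all $G$ and $\mu$, the multiplicity of $\mu$ in $[\![P]\!]_G$ is the number of derivations of $\mu$ in $G$. All values in a derivation are nodes or constants, and the quantifiers in the formulas may be restricted to nodes and constants.*

The proof is in Appendix B. Fix such a list. Let $\Psi$ be the finite set of positive formulas from which its Boolean combinations are formed, and let $t$ be the largest size of a set $Z$.

Let $C_\mu$ consist of the constants and the values of $\mu$. The *support* of a derivation of $\mu$ is $\sigma(Z)\setminus C_\mu$, a set of at most $t$ terms. We write $n_G(\mu,S)$ for the number of derivations of $\mu$ in $G$ with support exactly $S$. This number is finite. It is determined by the truth values in $G$ of the formulas in $\Psi$ under assignments into $C_\mu\cup S$.

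**Definition 7.** A Web graph $H$ over $\Sigma_P$ is *$\ell$-thin* with *anchor set* $A$ if $|A|\le\ell$ and $H$ is the union of at most $\ell$ nonempty finite walks between anchors, called *threads*. The interior nodes of the threads must be IRIs outside $A$, and each must occur only once in all the threads together.

A *$k$-witness* consists of such a graph $H$, a graph $H'$ with $H^k\subseteq H'\subseteq H$, a mapping $\mu$, and a set $S$, such that $C_\mu\cup S\subseteq A$ and $n_H(\mu,S)\ne n_{H'}(\mu,S)$.

The next lemma fixes the value of $\ell$ used in this definition.

**Lemma 6.** *From $P$ one can compute $\ell\ge1$ such that a $k$-witness exists whenever $k$ is not a hop limit for $P$.*

*Proof.* Let $G$ be a Web graph over $\Sigma_P$ such that $P$ has different results on $G$ and on $G'=G^k$. Some $\mu$ has different multiplicities in the two results. These multiplicities are $\sum_Sn_G(\mu,S)$ and $\sum_Sn_{G'}(\mu,S)$, so $n_G(\mu,S)\ne n_{G'}(\mu,S)$ for some $S$. The size of $A_0=C_\mu\cup S$ is bounded in terms of $P$.

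Consider each $\psi\in\Psi$ and each assignment into $A_0$ that satisfies $\psi$ in $G$. Choose values for the quantified variables, and matching walks for the formulas $e(\alpha,\beta)$ that are needed to make $\psi$ true. If the assignment also satisfies $\psi$ in $G'$, make these choices in $G'$. For a walk of length zero, choose instead one step from its node in the same graph; this certifies that the term is a node.

Let $A$ consist of $A_0$, the chosen values, and the endpoints of the chosen walks. Both $|A|$ and the number of walks are bounded by a number $\ell$ that is computable from $P$.

Turn each walk into a thread by replacing every interior occurrence of a node by a new IRI, and let $H$ be the union of the threads. Let $h$ send each new IRI to the node that it replaces, and fix all other terms. Let $H'$ consist of the triples of $H$ that $h$ maps into $G'$.

Then $h$ is a homomorphism from $H$ to $G$ and from $H'$ to $G'$, and it fixes $A$. Together with the choice of the walks, this shows that under assignments into $A_0$ the formulas in $\Psi$ have the same truth values in $H$ as in $G$, and the same truth values in $H'$ as in $G'$. Therefore $n_H(\mu,S)\ne n_{H'}(\mu,S)$.

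Finally, $h$ maps directed paths from seeds to directed paths from seeds. So it maps $H^k$ into $G^k=G'$, which means that $H^k\subseteq H'$. ∎

In a witness, differences for different supports may still cancel, so that $H$ and $H'$ give the same result. Duplicating nodes prevents this.

**Lemma 7.** *If a $k$-witness exists, then $[\![P]\!]_G\ne[\![P]\!]_{G^k}$ for some finite $G$ of degree at most $2\ell(t+1)$.*

*Proof.* Let $Y$ consist of $S$ and the nodes of $H$ outside $C_\mu$. Give each $a\in Y$ copies $a^1=a,a^2,\dots,a^{t+1}$, the new ones being fresh IRIs. A term outside $Y$ is its own only copy.

For a function $w:Y\to\{1,\dots,t+1\}$, call the first $w(a)$ copies of $a$ *available*; the only copy of any other node of $H$ is always available. Let $H[w]$ contain $\langle s',p,o'\rangle$ whenever $\langle s,p,o\rangle\in H$ and $s',o'$ are available copies of $s,o$. Define $H'[w]$ in the same way. Since $H$ has degree at most $2\ell$, these graphs have degree at most $2\ell(t+1)$.

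Let $\widehat H$ be $H[w]$ for the constant function $w=t+1$. For every $w$ we have $H[w]\subseteq\widehat H$, and sending each unavailable copy to its original is a homomorphism from $\widehat H$ to $H[w]$. So positive formulas have the same truth values in both graphs under assignments that avoid the unavailable copies. Hence the derivations of $\mu$ in $H[w]$ are exactly the derivations of $\mu$ in $\widehat H$ whose support is available.

Permuting the copies of a member of $Y$ is an automorphism of $\widehat H$ that fixes $C_\mu$. So $n_{\widehat H}(\mu,S')$ depends only on the function $m$ that gives, for each $a\in Y$, the number of copies of $a$ in $S'$. Call this value $c_m$. The multiplicity of $\mu$ in $[\![P]\!]_{H[w]}$ is then

$$\sum_{m:\,Y\to\{0,\dots,t\}}c_m\prod_{a\in Y}\binom{w(a)}{m(a)}.$$

The same formula holds for $H'[w]$ with coefficients $c'_m$. If $m$ is the indicator function of $S$, then $c_m=n_H(\mu,S)$ and $c'_m=n_{H'}(\mu,S)$. So the two coefficient vectors differ.

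The polynomials $\binom x0,\dots,\binom xt$ form a basis of the polynomials of degree at most $t$. Hence the matrix of their values at $1,\dots,t+1$ is invertible, and so is each of its tensor powers. It follows that, for some $w$, the multiplicities of $\mu$ over $H[w]$ and $H'[w]$ differ.

Sending all copies to their originals maps $H[w]^k$ into $H^k\subseteq H'$. Thus $H[w]^k\subseteq H'[w]\subseteq H[w]$, and the two graphs have the same $k$-crawl. Their results differ, so at least one of them differs from the result on this crawl. ∎

By Lemmas 6 and 7, a number $k$ is a hop limit if and only if there is no $k$-witness.

**Lemma 8.** *Given a shallow pattern, it is decidable whether a $k$-witness exists for a given $k$, and whether $k$-witnesses exist for all $k$.*

The proof, in Appendix C, writes thin graphs as words and applies the limitedness theorem for distance automata.

*Proof (Theorem 3).* Put $d=2\ell(t+1)$. Condition 3 implies condition 1, because an algorithm can retrieve $G^k$ and evaluate $P$ on it. Condition 1 implies condition 2 by definition.

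Assume condition 2. Proposition 1(b) gives a $k$ with $[\![P]\!]_G=[\![P]\!]_{G^k}$ for all $G\in\mathsf{Deg}_d$. By Lemma 7 there is no $k$-witness, so by Lemma 6 the number $k$ is a hop limit.

Lemma 8 decides whether a hop limit exists. If one does, testing $k=0,1,2,\dots$ finds the least. ∎

**Remark 2.** By Proposition 2 and Theorem 3, the crawls of fixed depth form a recursively enumerable language for $\mathsf{All}$ that expresses every strongly Web-safe pattern of OPT-depth at most 1. So the depth 2 in Theorems 1 and 2 cannot be lowered.

## 6 Concluding Remarks and Future Work

Over Webs with generated documents, the SPARQL patterns that can be answered completely have no effective syntax. Every recursively enumerable language that guarantees termination omits some of them, and no rewriting recovers what is omitted. A designer must restrict either the Webs or the queries. Both options work: a known bound on document size admits a complete language, and so does the restriction to shallow patterns. In both cases, limiting the depth of the crawl is all that is needed.

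We leave three questions open. First, we have not determined the complexity of the problem in Theorem 3, or how large the least hop limit can be. Second, our proof of that theorem relies on homomorphisms, so it does not cover inequality filters inside optional parts. Third, we have proved Theorem 2 only with the Kleene star, and it would be interesting to know whether it holds for plain patterns.

## References

1. Abiteboul, S., Vianu, V.: Queries and computation on the Web. Theor. Comput. Sci. 239(2) (2000)
2. Alur, R., Henzinger, T.A.: A really temporal logic. J. ACM 41(1) (1994)
3. Angles, R., Gutierrez, C.: The expressive power of SPARQL. In: ISWC (2008)
4. Barceló, P., Figueira, D., Romero, M.: Boundedness of conjunctive regular path queries. In: ICALP (2019). arXiv:1904.00850
5. Büchi, J.R.: Weak second-order arithmetic and finite automata. Z. Math. Logik Grundlagen Math. 6 (1960)
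6. Calvanese, D., De Giacomo, G., Lenzerini, M., Vardi, M.Y.: Containment of conjunctive regular path queries with inverse. In: KR (2000)
7. Di Paola, R.A.: The recursive unsolvability of the decision problem for the class of definite formulas. J. ACM 16(2) (1969)
8. Fionda, V., Pirrò, G., Gutierrez, C.: NautiLOD: A formal language for the Web of Data graph. ACM Trans. Web 9(1) (2015)
9. Harel, D., Pnueli, A., Stavi, J.: Propositional dynamic logic of nonregular programs. J. Comput. Syst. Sci. 26(2) (1983)
10. Hartig, O.: SPARQL for a Web of Linked Data: Semantics and computability. In: ESWC (2012). arXiv:1203.1569
11. Hartig, O., Pérez, J.: LDQL: A query language for the Web of Linked Data. In: ISWC (2015). arXiv:1507.04614
12. Hartig, O., Pirrò, G.: A context-based semantics for SPARQL property paths over the Web. In: ESWC (2015). arXiv:1503.04831
13. Hartig, O., Pirrò, G.: SPARQL with property paths on the Web. Semantic Web 8(6) (2017)
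14. Hashiguchi, K.: Limitedness theorem on finite automata with distance functions. J. Comput. Syst. Sci. 24(2) (1982)
15. Kaminski, M., Kostylev, E.V.: Beyond well-designed SPARQL. In: ICDT (2016)
16. Kaminski, M., Kostylev, E.V.: Subsumption of weakly well-designed SPARQL patterns is undecidable. arXiv:1901.09353 (2019)
17. Lovász, L.: Large Networks and Graph Limits. AMS (2012)
18. Mendelzon, A.O., Milo, T.: Formal models of Web queries. In: PODS (1997)
19. Pérez, J., Arenas, M., Gutierrez, C.: Semantics and complexity of SPARQL. ACM Trans. Database Syst. 34(3) (2009)
20. Rogers, H.: Theory of Recursive Functions and Effective Computability. McGraw-Hill (1967)
21. Stolboushkin, A.P., Taitslin, M.A.: Finite queries do not have effective syntax. In: PODS (1995)
22. Taelman, R., Verborgh, R.: A prospective analysis of security vulnerabilities within link traversal-based query processing. arXiv:2210.04631 (2022)

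## A Proof of Proposition 1

In both parts the condition is sufficient, because an algorithm can retrieve the crawl and evaluate $P$ on it. For necessity, let $\mathcal A$ be an algorithm that computes $P$ on the class in question.

**(a)** Let $G$ be finite, and let $U$ be the set of IRIs that $\mathcal A$ looks up on $G^\infty$. Choose a renaming $\pi$ that fixes the nodes of $G^\infty$ and moves all other nonconstant nodes of $G$ outside $U$. Then $\pi G$ agrees with $G^\infty$ on $U$, so $[\![P]\!]_{\pi G}=[\![P]\!]_{G^\infty}$. Applying $\pi^{-1}$, which fixes $G^\infty$, gives the claim.

**(b)** Suppose that for every $k$ there is a $G_k\in\mathsf{Deg}_d$ with $[\![P]\!]_{G_k}\ne[\![P]\!]_{(G_k)^k}$. We may assume that $G_k$ is finite, by keeping only its $k$-crawl and the contexts that $\mathcal A$ looks up on it. We may also assume that it is over $\Sigma_P$.

For fixed $j$, the graphs $(G_k)^j$ have bounded size, so they fall into finitely many classes up to renaming. By repeated use of the pigeonhole principle we obtain graphs $E_0\subseteq E_1\subseteq\cdots$ with $(E_{j+1})^j=E_j$, such that for each $j$ the graph $E_j$ is a renaming of $(G_k)^j$ for infinitely many $k$. Their union $E$ has degree at most $d$ and satisfies $E^j=E_j$. Every node of $E$ is reachable from a seed.

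Let $U$ be the finite set of IRIs that $\mathcal A$ looks up on $E$. Choose $j$ such that every member of $U$ that is reachable in $E$ is reachable in at most $j$ steps. The other members of $U$ are neither seeds nor nodes of $E$.

Choose a suitable $k\ge j$ and rename $G_k$ so that $(G_k)^j=E_j$ and none of these other members of $U$ is a node of $G_k$. Then both $G_k$ and $(G_k)^k$ agree with $E$ on $U$. So $\mathcal A$ gives the same output on both, a contradiction. ∎

## B Proof of Lemma 5

For a pattern $R$, let $R^-$ be the OPT-free pattern obtained by repeatedly replacing subpatterns $R_1\text{ OPT }R_2$ by $R_1$.

**Claim.** *If $R$ is transparent for $X$ and $\mathrm{dom}(\mu)\subseteq X$, then $R$ has a solution compatible with $\mu$ if and only if $R^-$ has one.*

A direct induction shows that every solution of $R$ extends a solution of $R^-$. This gives one direction. For the other, we show by induction that every solution $\nu$ of $R^-$ extends to a solution of $R$ without binding further variables of $X$.

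- For PP patterns and for UNION this is immediate.
- For $R_1\text{ AND }R_2$, write $\nu=\nu_1\cup\nu_2$ with $\nu_i$ a solution of $R_i^-$, and extend both parts. The first extension adds no variable of $X\cup\mathrm V(R_2)$, and the second adds none of $X\cup\mathrm V(R_1)$. So the extensions are compatible, and their union is as required.
- For $R_1\text{ OPT }R_2$, first extend $\nu$ to a solution of $R_1$. This solution binds $\mathrm{SBV}(R_1)$. It is either a solution of $R$ or extends to one by variables of $\mathrm V(R_2)\setminus\mathrm{SBV}(R_1)$, and none of these lies in $X$.

This proves the claim. We now construct the list of cases by induction, first for OPT-free patterns and then for shallow ones. For OPT-free patterns, all formulas will be positive.

**Base expressions and stars.** For $\langle\alpha,e,\beta\rangle$ take a single case, in which $X$ is the set of its variables, $Z=\emptyset$, and $\varphi=e(\alpha,\beta)$. If $e$ is starred and an endpoint is a constant, take $\varphi=e(\alpha,\beta)\vee\alpha=\beta$ instead.

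**Inverse, alternative, and UNION.** For an inverse, swap the endpoints. For the other two, concatenate the lists.

**AND.** Rename the variables in the sets $Z$ so that they are fresh. For each pair of cases, take $(X_1\cup X_2,\ Z_1\cup Z_2,\ \varphi_1\wedge\varphi_2)$. The new derivations correspond bijectively to pairs of derivations of compatible mappings.

**Concatenation.** Proceed as for AND, and then move the fresh join variable from $X$ to $Z$.

**OPT.** For $P_1\text{ OPT }P_2$, take the cases constructed as for AND. In addition, for each case $(X,Z,\varphi)$ of $P_1$, take $(X,Z,\varphi\wedge\neg\psi)$, where

$$\psi=\bigvee_{(X',Z',\varphi')}\exists\bigl((X'\setminus X)\cup Z'\bigr)\,\varphi'.$$

Here the disjunction ranges over the cases of $P_2^-$, with the sets $Z'$ renamed to be fresh. The formula $\psi$ is positive. It says that $P_2^-$ has a solution compatible with the mapping on $X$. Since $X\subseteq\mathrm V(P_1)$, the claim shows that this holds exactly if $P_2$ has such a solution. So the additional cases count the unextended solutions of $P_1$ with their multiplicities.

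In the base cases all values are nodes or constants, and every construction preserves this. Quantified variables take their values from derivations for patterns $P_2^-$, so the same holds for them. ∎

## C Proof of Lemma 8

We use two classical results. First, every formula of monadic second-order logic (MSO) over finite words can be translated effectively into a finite automaton [5]. Second, a *distance automaton* is a nondeterministic finite automaton whose transitions cost 0 or 1, and the cost of an accepted word is the least cost of an accepting run. It is decidable whether the costs of the accepted words are bounded [14].

The *frame* of a witness consists of $A$, $\mu$, $S$, and the list of endpoints of its threads. Up to renaming there are finitely many possible frames, and they can be listed. Fix one.

Encode a pair $H'\subseteq H$ with this frame by writing the threads one after another, with one letter for each step. The letter records the number of the thread, the predicate, the direction of the step, and whether the triple belongs to $H'$. An interior node is identified with the position of the step that precedes it on its thread.

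The triples of $H$ and $H'$ are then first-order definable in the word. So are the conditions for a correct encoding: the threads appear in order and are nonempty, all subjects are IRIs, and steps that denote the same triple agree on membership in $H'$.

Each formula $e(\alpha,\beta)$ expresses reachability in the product of the graph with a finite automaton, so it is definable in MSO. By Lemma 5, the quantifiers in $\Psi$ need to range only over nodes and constants. Hence the truth of each $\psi\in\Psi$ in $H$ or $H'$, under each assignment into $A$, is definable in MSO. These finitely many truth values determine $n_H(\mu,S)$ and $n_{H'}(\mu,S)$. So the correct encodings for which these two numbers differ form an effectively regular language $L$.

For $u\in L$, let $\mathrm{dist}(u)$ be the least length of a directed path in $H$ that starts at a seed and ends with a triple outside $H'$. Put $\mathrm{dist}(u)=\infty$ if there is no such path. Then $u$ encodes a $k$-witness exactly if $\mathrm{dist}(u)>k+1$. For fixed $k$ this is a regular condition, which proves the first assertion.

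The statement "$u\in L$, and the triples at the positions in the set $J$ contain such a path" is also definable in MSO. Take an automaton for it, let the automaton guess $J$, and charge 1 for each position in $J$. A shortest path repeats no triple. So the resulting distance automaton accepts exactly the words $u\in L$ with finite $\mathrm{dist}(u)$, and it does so at cost $\mathrm{dist}(u)$.

Since there are finitely many frames, some $k$ has no witness if and only if, for every frame, this automaton accepts all of $L$ and has bounded cost. The first condition is an inclusion between regular languages, and the second is decidable by [14]. ∎
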